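\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ds}{\mathcal{D}}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Exact two-stage least squares when the censoring distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaplan-Meier weights extend two-stage least squares (2SLS) to right censored outcomes, but the exact theory of the estimator is lost. We show how to recover it without knowing the censoring distribution. Each observation receives a random label computed from the censored data. At every sample size, the labels are i.i.d.\ uniform and independent of the latent uncensored sample. Outside an observable event, keeping the small labels gives the usual 2SLS on a true random sample, and we find the largest fraction that any selection rule can keep. For instruments independent of the error, the labels also give confidence sets with guaranteed coverage and no loss of local power from the missing censoring times.
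\end{abstract}

\section{Introduction}
Much is known about two-stage least squares (2SLS) beyond its normal limit. Its exact distribution is available under Gaussian errors \citep{Phillips}. The test of \citet{AR} has exact level however weak the instruments are, and permutation tests achieve this without normality \citep{IR}. \citet{Beyhum} extends 2SLS to a randomly right censored outcome by weighting both stages with the Kaplan-Meier weights of \citet{Stute}. These weights depend on the outcomes and on each other, so that none of the exact results applies. In the simulations of that paper, nominal 95\% intervals have coverage between $0.83$ and $0.93$. Can other weights, also computed without knowing the censoring distribution, give back the exact theory?

We show that they can. We attach a random label to each observation and prove that the labels are exactly i.i.d.\ uniform and exactly independent of the latent sample, including its unobserved outcomes. No other construction which respects the order of the censoring times has this property. There are two consequences. First, give weight one to the labels below $p$ and weight zero to the others. Unless a censored observation is selected, the result is the usual 2SLS on a random subsample. We find the largest possible $p$, up to a constant factor in general and with the sharp constant under sufficient follow-up. Knowing the censoring distribution would not raise this threshold. Second, when the instruments are independent of the error, the labels yield confidence sets which are valid at every sample size, with no condition on instrument strength or follow-up. Their local power equals that of the infeasible test which observes all censoring times within the range of the outcome.

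Recent work on instrumental variables with censored outcomes includes \citet{BTV}, \citet{Bu25}, \citet{Bu26} and the 2SLS procedure of \citet{AFT}. Its guarantees are asymptotic. When the censoring time of every unit is recorded, one can recensor the residuals as in \citet{RT} or retain the units with long follow-up as in \citet{CLR}. We borrow both devices. Subsampling to restore a simple random sample is also used in surveys, where the design is known \citep{HOS}. When the censoring times are not all recorded, \citet{WLG} and \citet{Loh} impute them from Kaplan-Meier estimates and obtain permutation tests of approximate level. \citet{LS} justify the log-rank test by randomization in large samples, and \citet{DM} study treatment effects in that framework. The closest works on the technical side are \citet{FBP} and \citet{CH}. Our labels are one draw from the fiducial sampler of the latter, which involves the beta products of the former, with the roles of outcome and censoring exchanged. The algorithm is therefore theirs. They use it to quantify uncertainty about a survival function. To our knowledge, its exact independence from the latent sample, its uniqueness and the consequences above are new.

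\section{The model}
The real outcome $T$, the regressors $X\in\R^K$ and the instruments $Z\in\R^L$ satisfy
\begin{equation}\label{model}T=X^\top\beta_0+U,\qquad \E[ZU]=0.\end{equation}
There is a real censoring time $C$, and we only observe $X$, $Z$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$.
\begin{Assumption}\label{ind} We suppose that
\begin{itemize}
\item[(i)] $(T_i,X_i,Z_i,C_i)$, $i=1,\dots,n$, are i.i.d.\ copies of $(T,X,Z,C)$;
\item[(ii)] $C$ is independent of $(T,X,Z)$.
\end{itemize}
\end{Assumption}
\citet{Beyhum} states (ii) for $(T,X)$. We include $Z$ because it enters the weighted moments. We call $\Ds=(T_i,X_i,Z_i)_{i=1}^n$ the latent sample. The survival functions of $T$, $C$ and $Y$ are $\bar F$, $\bar G$ and $\bar H=\bar F\bar G$. All three are unknown. The upper end of the support of a variable $R$ is $\tau_R\le\infty$, and sufficient follow-up means $\tau_T<\tau_C$. We do not impose it. The next condition is used for probability bounds and power, but not for exactness.
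\begin{Assumption}\label{cont} The functions $\bar F$ and $\bar G$ are continuous.
\end{Assumption}

\section{Estimation procedure}
\subsection{The labels}
Sort the observations so that $Y_{(1)}\le\dots\le Y_{(n)}$. In a tie, uncensored observations come first, and remaining ties are broken uniformly at random. The subscript $(j)$ refers to the observation in position $j$, and $r_j=n-j+1$. Draw $V_1,\dots,V_n$ i.i.d.\ uniform on $(0,1)$, independently of everything else, and set $B_0=1$,
\begin{equation}\label{labels}
B_j=B_{j-1}V_j^{(1-\delta_{(j)})/r_j},\qquad \xi_{(j)}=B_jV_j^{\delta_{(j)}},\qquad j=1,\dots,n.
\end{equation}
We call $\xi_i$ the label of observation $i$. A censored observation lowers $B$ and takes the new value as its label. An uncensored observation takes a uniform label below the current value of $B$.

To motivate \eqref{labels}, suppose that $\bar G$ is known and continuous. The variables $\bar G(C_i)$ are uniform and independent of $\Ds$. They can be reproduced in distribution by $\bar G(Y_{(j)})V_j^{\delta_{(j)}}$. Formula \eqref{labels} replaces $\bar G(Y_{(j)})$ with the noisy estimate $B_j$.

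\subsection{Artificial censoring}\label{art}
Let $S:\R\to[0,1]$ be a fixed nonincreasing and right-continuous function. We give every observation the artificial censoring time
\begin{equation}\label{ctilde}\widetilde C_i=\inf\{t\in\R:\ S(t)\le\xi_i\}\in[-\infty,\infty],\end{equation}
so that $\widetilde C_i\le t$ if and only if $S(t)\le\xi_i$. The feasibility event is
$$\Fs=\{S(Y_i)\le \xi_i\text{ for all }i\text{ such that }\delta_i=0\}.$$
The researcher sees whether it occurs. On $\Fs$, each censored observation has $\widetilde C_i\le Y_i<T_i$. Hence, on $\Fs$ and for all $i$,
\begin{equation}\label{computable}
\min(T_i,\widetilde C_i)=\min(Y_i,\widetilde C_i),\qquad 1\{T_i\le\widetilde C_i\}=\delta_i1\{Y_i\le\widetilde C_i\}.
\end{equation}

\subsection{The estimator}
For weights $w=(w_1,\dots,w_n)$, the weighted 2SLS estimator is
$$\widehat\beta(w)=\Big[\widehat\Gamma^\top\Big(\sum_{i=1}^nw_iZ_iZ_i^\top\Big)\widehat\Gamma\Big]^{-1}\widehat\Gamma^\top\sum_{i=1}^nw_iZ_iY_i,$$
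where $\widehat\Gamma=(\sum_iw_iZ_iZ_i^\top)^{-1}\sum_iw_iZ_iX_i^\top$ and inverses are Moore-Penrose inverses if needed. \citet{Beyhum} uses the Kaplan-Meier weights
$$w^{KM}_{(j)}=\frac{\delta_{(j)}}{n}\prod_{l<j}\Big(\frac{r_l}{r_l-1}\Big)^{1-\delta_{(l)}}.$$
We fix $p\in(0,1)$ and use instead
\begin{equation}\label{est}\widetilde w_i=1\{\xi_i<p\},\qquad\widetilde\beta=\widehat\beta(\widetilde w).\end{equation}
This corresponds to $S\equiv p$ in Section \ref{art}. The feasibility event is then $\Fs_p=\{B_n\ge p\}$, which says that no censored observation is selected.

The two sets of weights are related. We have $\E[V_l^{-1/r}]=r/(r-1)$ for $r\ge2$. For an uncensored observation, monotone convergence therefore gives
$$\frac{\E[\widetilde w_{(j)}\mid\text{data}]}{p}=\E[\min(p^{-1},B_j^{-1})\mid\text{data}]\longrightarrow nw^{KM}_{(j)}\quad\text{as }p\downarrow0.$$
The noise in $B_j$ cannot be averaged out, however. Suppose that the Kaplan-Meier weights sum to one and that observations are kept independently with probabilities $npw_i^{KM}\le1$. Given the data, the number kept has mean $np$. By the Cauchy-Schwarz inequality its variance is at most $np(1-p/\bar\delta)$, where $\bar\delta$ is the uncensored proportion. This falls short of the binomial variance $np(1-p)$, even to first order.

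\section{Finite sample properties}
\subsection{Distribution of the labels}
A labelling rule is a conditional distribution of $(\xi_1,\dots,\xi_n)\in(0,1)^n$ given the observed data. It is \emph{exact} if, for all distributions satisfying Assumption \ref{ind}, the labels are i.i.d.\ uniform and independent of $\Ds$. It is \emph{ordered} if, almost surely, $\xi_j<\xi_i$ whenever $\delta_i=0$ and $Y_j>Y_i$. In that case the data show that $C_j>C_i$, so an ordered rule is one which respects this information.

\begin{Theorem}\label{main} Let $n\ge1$.
\begin{itemize}
\item[(i)] The rule \eqref{labels} is ordered and exact. More generally, its labels are i.i.d.\ uniform given $\Ds$ whenever $(C_1,\dots,C_n)$ is exchangeable given $\Ds$.
\item[(ii)] Every ordered and exact rule coincides with \eqref{labels} on every data set in which $Y_1,\dots,Y_n$ are distinct.
\end{itemize}
\end{Theorem}
By (i), the $\widetilde C_i$ are i.i.d., independent of $\Ds$, and satisfy $\Pr(\widetilde C_i>t)=S(t)$. Together with \eqref{computable}, this turns the data, on $\Fs$, into a sample whose censoring distribution is known and whose censoring times are all observed. Exactness is an unconditional property. We never condition on $\Fs$.

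\subsection{Distribution of the estimator}
Let $N$ be binomial with parameters $(n,p)$ and independent of $\Ds$. Let $\beta^*$ be the usual 2SLS estimator computed from the uncensored sample $(T_i,X_i,Z_i)_{i=1}^N$.
\begin{Theorem}\label{law} Under Assumption \ref{ind}, for every Borel set $A$,
$$0\le\Pr(\beta^*\in A)-\Pr(\{\widetilde\beta\in A\}\cap\Fs_p)\le\Pr(\Fs_p^c).$$
The same holds for any other statistic of the selected observations.
\end{Theorem}
Take any test of level $\alpha$ for uncensored samples, such as the Anderson-Rubin $F$ test under Gaussian errors. Apply it to the selected observations on $\Fs_p$ and do not reject on $\Fs_p^c$. By the first inequality, the level is still at most $\alpha$. Moreover, $\Pr(\Fs_p^c)$ only depends on $n$, $p$, $\bar F$ and $\bar G$. When it tends to zero, limit theorems for weak instruments, many instruments or many controls carry over as well, with $N$ as the sample size.

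\subsection{The largest fraction that can be kept}
For $n\ge2$, choose $t_n$ such that $\bar H(t_n)=1/n$ and let
$$p_n^*=\bar G(t_n).$$
This is roughly the probability of being followed up to the largest observed time. To compare \eqref{est} with other methods, we call \emph{$p$-selection} any vector $\omega$ of i.i.d.\ Bernoulli$(p)$ variables which is independent of $\Ds$. It may be built from $\bar G$, $\Ds$ and all the $C_i$. It \emph{succeeds} if $\omega_i\le\delta_i$ for all $i$. Thus $\widetilde w$ is a $p$-selection which succeeds on $\Fs_p$. We allow $p$ to depend on $n$.

\begin{Theorem}\label{threshold} Let Assumptions \ref{ind} and \ref{cont} hold.
\begin{itemize}
\item[(i)] We have $\Pr(\Fs_p^c)\le3(p/p_n^*)^{1/3}$.
\item[(ii)] Every $p$-selection succeeds with probability at most $2(p_n^*/p)^{1/2}$.
\item[(iii)] Suppose that $\Pr(\delta=0\mid Y>t)\to0$ as $t\uparrow\tau_Y$. Then $B_n/p_n^*\to1$ in probability, so that $\Pr(\Fs_p)\to1$ if $\limsup p/p_n^*<1$. If $\liminf p/p_n^*>1$, the success probability of every sequence of $p$-selections tends to zero.
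\end{itemize}
\end{Theorem}
A censored sample of size $n$ thus contains an uncensored random sample with size of order $np_n^*$, and no larger one. Under sufficient follow-up,
$$\Pr(\delta=0\mid Y>t)\le1-\bar G(\tau_T)/\bar G(t)\to0,$$
so that (iii) applies and the sharp threshold is $\lim p_n^*=\Pr(C>\tau_T)$. It can be estimated by computing $B_n$ on a separate pilot sample. If $T$ is Gaussian and $C$ is exponential, (iii) also applies and $np_n^*=n^{1-o(1)}$. If $\bar G=\bar F^\theta$, then $np_n^*=n^{1/(1+\theta)}$.

The price of removing censoring altogether can be high. In the first simulation design of \citet{Beyhum}, $\tau_T=5.5$ and $C$ is unit exponential, so that $\lim p_n^*=e^{-5.5}$. The next section avoids this price by taking $S$ close to $\bar G$.

\section{Confidence sets}
\subsection{Construction}
Even without censoring, a moment condition alone does not permit useful finite sample inference \citep{BS}. We therefore replace the moment condition in \eqref{model} with independence, as is natural for a randomized instrument. In this section, the intercept is absorbed into $U$, and neither $X$ nor $Z$ contains a constant.
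\begin{Assumption}\label{inst} We suppose that
\begin{itemize}
\item[(i)] $Z$ is independent of $U=T-X^\top\beta_0$;
\item[(ii)] $X$ takes values in a known bounded set $\mathcal X$.
\end{itemize}
\end{Assumption}

The first $n_0\le n/2$ observations form a pilot sample and the other $n_1=n-n_0$ form the main sample. Fix an integer $1\le k<n_0$ and $\epsilon\in(0,1]$. Let $\widehat\tau$ be the $(k+1)$th largest value of $Y$ in the pilot sample. Let
$$\widehat\Lambda(t)=\sum_{j:\,Y^0_{(j)}\le t}\frac{1-\delta^0_{(j)}}{n_0-j+1}$$
be the Nelson-Aalen estimator for censoring, where the superscript $0$ refers to the pilot sample. We set
\begin{equation}\label{pilot}S(t)=\exp(-\widehat\Lambda(t)-\epsilon)\,1\{t<\widehat\tau\}.\end{equation}
The labels, the times $\widetilde C_i$ and the event $\Fs$ are then computed on the main sample.

To test a value $b$, we recensor the residuals following \citet{RT}. Let $\kappa(b)=\sup_{x\in\mathcal X}x^\top b$. Choose bounded continuous functions $\phi$ and $\psi$ such that $\phi$ has a bounded continuous derivative. Put $g(u,d)=\phi(\min(u,d))-\psi(d)$ and $g(u,-\infty)=0$, and define
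\begin{equation}\label{score}g_i(b)=g\big(Y_i-X_i^\top b,\ \widetilde C_i-\kappa(b)\big).\end{equation}
Let $Q(b)$ be $n_1$ times the $R^2$ of the regression of $g_i(b)$ on a constant and $Z_i$, with $Q(b)=0$ if the $g_i(b)$ are all equal. This is an increasing transformation of the Anderson-Rubin statistic. Let $Q^\sigma(b)$ be its value when the $Z_i$ are permuted by $\sigma$. With a further independent uniform variable $V_0$, the permutation $p$-value is
$$\mathrm{pv}(b)=\frac1{n_1!}\sum_\sigma\Big(1\{Q^\sigma(b)>Q(b)\}+V_01\{Q^\sigma(b)=Q(b)\}\Big).$$
For $\alpha\in(0,1)$, the confidence set is $\mathcal C=\{b:\mathrm{pv}(b)>\alpha\}$ on $\Fs$ and $\mathcal C=\R^K$ on $\Fs^c$.

\subsection{Coverage}
\begin{Theorem}\label{coverage} Under Assumptions \ref{ind} and \ref{inst}, for all $n$, $n_0$, $k$ and $\epsilon$ as above,
\begin{equation}\label{cov}1-\alpha\le\Pr(\beta_0\in\mathcal C)\le1-\alpha+\Pr(\Fs^c).\end{equation}
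If Assumption \ref{cont} also holds, then
\begin{equation}\label{fail}\Pr(\Fs^c)\le2e^{-k\epsilon^2/24}+(4n_0/n)^{k+1}.\end{equation}
\end{Theorem}
No choice of tuning parameters can cause undercoverage. The bound \eqref{fail} on overcoverage does not depend on the distribution of the data. The proof of \eqref{cov} applies to any statistic of the instruments, the recensored residuals and their censoring indicators, including the log-rank statistic.

\subsection{Power}
Our benchmark is the infeasible test which uses all $n$ observations and the true $\min(C_i,\tau_T)$ in place of $\widetilde C_i$. We truncate at $\tau_T$ because $\bar G$ is not identified beyond that point. There is no truncation when $\tau_C\le\tau_T$. Let
$$D=\min(C,\tau_T)-\kappa(\beta_0),\qquad J=\E\big[(Z-\E[Z])X^\top\phi'(U)1\{U<D\}\big].$$

\begin{Theorem}\label{power} Let Assumptions \ref{ind}, \ref{cont} and \ref{inst} hold. Suppose that $U$ has a continuous distribution, $\Var(Z)$ is finite and positive definite, and $\Var(g(U,D))>0$. Let $n_0/n\to0$, $k/n_0\to0$, $\epsilon\to0$ and $k\epsilon^2\to\infty$. Then, for every $h\in\R^K$,
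$$\Pr\big(\beta_0+h/\sqrt n\notin\mathcal C\big)\to\Pr\big(\chi^2_L(\lambda)>q_{1-\alpha}\big),\qquad\lambda=\frac{h^\top J^\top\Var(Z)^{-1}Jh}{\Var(g(U,D))},$$
where $\chi^2_L(\lambda)$ is noncentral chi-squared and $q_{1-\alpha}$ is the $1-\alpha$ quantile of $\chi^2_L(0)$. The rejection probability of the infeasible test has the same limit.
\end{Theorem}
One may take, for instance, $n_0=\lfloor n^{3/4}\rfloor$, $k=\lfloor n^{1/2}\rfloor$ and $\epsilon=n^{-1/8}$. The theorem says that the missing censoring times cost nothing to first order. It does not say that recensoring is semiparametrically efficient.

\section{Conclusion}
An unknown censoring distribution does not prevent exact inference in the linear instrumental variable model. The labels replace the censoring times with artificial ones, which are all observed and have a known distribution. The resulting procedures are randomized, and we have not studied their power in small samples. If censoring is only independent within finitely many strata defined by $(X,Z)$, the labels can be computed stratum by stratum. Given $\Ds$, the strata are independent and Theorem \ref{main} (i) applies to each, so that Theorem \ref{law} and \eqref{cov} remain true, with feasibility required in every stratum. We leave open the case of censoring which depends on continuous covariates.

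\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{main}}
\emph{(i)} If $\delta_{(i)}=0$ and $j>i$, then $\xi_{(j)}<B_i=\xi_{(i)}$. Hence the rule is ordered.

For exactness, condition on $\Ds$. We prove by induction on $n$ that, for any fixed outcomes $t_1,\dots,t_n$ and any exchangeable $(C_1,\dots,C_n)$, the vector $\xi$ is uniform on $(0,1)^n$. For $n=1$, we have $\xi_1=V_1$.

Let $n\ge2$ and let $I$ be the index of the observation in first position. By \eqref{labels}, $(\xi_i)_{i\ne I}=B_1\xi'$, where $\xi'$ results from applying the rule to the other $n-1$ observations with the variables $V_2,\dots,V_n$. Consider the event
$$\mathcal E=\{\min_iC_i<\min_it_i\}.$$
It is symmetric in the $C_i$, so that they remain exchangeable given $\mathcal E$ and given $\mathcal E^c$.

On $\mathcal E^c$, all observations with the smallest $t_i$ are uncensored, and $I$ is drawn among them independently of the censoring times. Given $I$, the vector $(C_i)_{i\ne I}$ is exchangeable, so that $\xi'$ is uniform by induction. Moreover, $B_1=1$ and $\xi_I=V_1$ is independent of $(I,\xi')$. Hence $\xi$ is uniform given $\mathcal E^c$.

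On $\mathcal E$, the first observation is censored and $I$ is drawn uniformly among the minimizers of $C_i$. By exchangeability, $I$ is uniform on $\{1,\dots,n\}$ and, given $I$, the vector $(C_i)_{i\ne I}$ is exchangeable. By induction, $\xi'$ is uniform given $I$. Thus the position $I$ of the largest label is uniform, its value is $V_1^{1/n}$, the other labels divided by this value are i.i.d.\ uniform, and these three objects are independent. This describes the uniform distribution on $(0,1)^n$.

\medskip\noindent\emph{(ii)} Let $\Delta(\cdot\mid o)$ be the difference between the distributions that an ordered exact rule and the rule \eqref{labels} assign to the data set $o=(y_i,\delta_i,x_i,z_i)_{i=1}^n$. We show that $\Delta(\cdot\mid o)=0$ for distinct $y_i$, by induction on the number $m\ge0$ of censored observations.

Fix $o$, with censored times $c_1<\dots<c_m$. Put $t_i=y_i$ if $\delta_i=1$, and choose distinct values $t_i>\max_jy_j$ for the other indices. Choose $c_0>\max_it_i$. Let $(T,X,Z)$ be uniform on the $n$ points $(t_i,x_i,z_i)$, and condition on the event $\Ds=(t_i,x_i,z_i)_{i=1}^n$, which has positive probability. Let $C$ equal $c_l$ with probability $\gamma_l$, $l=0,\dots,m$. For $a\in\{0,\dots,m\}^n$, let $o(a)$ be the data set observed when $C_i=c_{a_i}$ for all $i$. Both rules are exact, so that
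$$\sum_a\gamma_{a_1}\cdots\gamma_{a_n}\,\Delta(\cdot\mid o(a))=0.$$
On each Borel set, the left-hand side is a homogeneous polynomial in $\gamma$ which vanishes on the simplex. Its coefficient of $\gamma_0^{n-m}\gamma_1\cdots\gamma_m$ is therefore zero:
\begin{equation}\label{coef}\sum_{a\in\mathcal A}\Delta(\cdot\mid o(a))=0,\end{equation}
where $\mathcal A$ is the set of vectors in which each of $1,\dots,m$ appears exactly once.

For $a\in\mathcal A$, the times in $o(a)$ are distinct. By induction, the terms with fewer than $m$ censored observations vanish. In each remaining term, all of $c_1,\dots,c_m$ are observed, and exactly one of these terms has $o(a)=o$. Take two different remaining vectors $a$ and $a'$. Let $l\ge1$ be the smallest value that they place differently, say $a_i=l=a'_j$ with $i\ne j$. Then $t_j>c_l$, because $j$ is censored at $c_l$ in $o(a')$. Also $a_j\notin\{1,\dots,l\}$. In $o(a)$, unit $i$ is therefore censored at $c_l$ and unit $j$ is observed beyond $c_l$. Since both rules are ordered, $\Delta(\cdot\mid o(a))$ is concentrated on $\{\xi_j<\xi_i\}$. By symmetry, $\Delta(\cdot\mid o(a'))$ is concentrated on $\{\xi_i<\xi_j\}$. The remaining terms of \eqref{coef} are thus mutually singular, and each of them is zero. \hfill$\Box$

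\subsection*{Proof of Theorem \ref{law}}
By Theorem \ref{main}, the $\widetilde w_i$ are i.i.d.\ Bernoulli$(p)$ and independent of $\Ds$. The selected triples $(T_i,X_i,Z_i)$, listed by increasing index, therefore have the distribution of $(T_i,X_i,Z_i)_{i=1}^N$. The 2SLS estimator $\beta^\dagger$ computed from them has the distribution of $\beta^*$. On $\Fs_p$, every selected observation has $Y_i=T_i$, so that $\widetilde\beta=\beta^\dagger$. The difference in the statement is then $\Pr(\{\beta^\dagger\in A\}\cap\Fs_p^c)$. The argument does not depend on the statistic. \hfill$\Box$

\subsection*{A maximal inequality}
Let $\Lambda=-\log\bar G$. Let either $E_j=-\log V_j$ for all $j$, or $E_j=1$ for all $j$, and define
$$M(t)=\sum_{j:\,Y_{(j)}\le t}(1-\delta_{(j)})\frac{E_j}{r_j}-\Lambda(t),\qquad t\le Y_{(n)}.$$
In the first case, $-\log B_j=\Lambda(Y_{(j)})+M(Y_{(j)})$ when there are no ties. In the second case, $M$ is the error of the Nelson-Aalen estimator.

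\begin{Lemma}\label{max} Let Assumptions \ref{ind} and \ref{cont} hold. In both cases and for either sign,
\begin{align}
\Pr\Big(\sup_{t\le Y_{(n)}}\pm M(t)>x\Big)&\le\frac\pi2e^{-x/2},&&x>0,\label{max1}\\
\Pr\Big(\sup_{t\le Y_{(n-k)}}\pm M(t)>x\Big)&\le e^{-kx^2/6},&&0<x\le1,\quad1\le k<n.\label{max2}
\end{align}
\end{Lemma}
\emph{Proof.} Let $R(t)=\sum_i1\{Y_i\ge t\}$. Consider the filtration which reveals $(Y_{(j)},\delta_{(j)},E_j)$ at time $Y_{(j)}$. Under independent censoring, the process counting the censored observations has compensator $\int_{-\infty}^tR\,d\Lambda$ \citep{ABGK}. The marks $E_j$ are i.i.d.\ and independent of the data. Fix $0\le k<n$ and $0<|s|<k+1$, and consider the process
$$\mathcal L(t)=e^{sM(t)}\prod_{j:\,Y_{(j)}\le t}\big(1-s^2/r_j^2\big)^{1-\delta_{(j)}},$$
stopped at $Y_{(n-k)}$. It starts from one at $t=-\infty$. Between jumps, $d\mathcal L=-s\mathcal L\,d\Lambda$. At a censored observation with $R(t)=r$, it is multiplied by a positive factor of mean
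$$(1-s^2/r^2)\,\E[e^{sE_1/r}]\le\frac{1-s^2/r^2}{1-s/r}=1+\frac sr.$$
The jumps of $\mathcal L$ thus have a compensator whose increments are at most $\mathcal L(t-)(s/R)R\,d\Lambda=s\mathcal L(t-)\,d\Lambda$. Hence $\mathcal L$ is a nonnegative local supermartingale, and so a supermartingale. The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big(\sup_{t\le Y_{(n-k)}}sM(t)>|s|x\Big)\le e^{-|s|x}\prod_{r>k}(1-s^2/r^2)^{-1}.$$
For $k=0$ and $s=\pm1/2$, the product equals $\pi/2$ by Wallis' formula, which proves \eqref{max1}. For $k\ge1$, take $s=\pm3kx/8$. We have $-\log(1-y)\le4y/3$ for $0\le y\le1/4$, and $\sum_{r>k}r^{-2}\le1/k$. The bound is then at most $\exp(-|s|x+4s^2/(3k))=\exp(-3kx^2/16)$, which proves \eqref{max2}. \hfill$\Box$

\subsection*{Proof of Theorem \ref{threshold}}
\emph{(i)} We may assume that $x=\log(p_n^*/p)>0$. If $B_n<p$, then
$$\Lambda(Y_{(n)})-\Lambda(t_n)+M(Y_{(n)})>x.$$
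If $\Lambda(Y_{(n)})-\Lambda(t_n)>x/3$, then $Y_{(n)}>t_n$ and
$$\bar H(Y_{(n)})\le\bar F(t_n)\bar G(Y_{(n)})<e^{-x/3}/n.$$
This has probability at most $e^{-x/3}$, because the $\bar H(Y_i)$ are uniform. Otherwise $M(Y_{(n)})>2x/3$, which has probability at most $(\pi/2)e^{-x/3}$ by \eqref{max1}. The result follows from $1+\pi/2<3$.

\medskip\noindent\emph{(ii)} For $0<a<n$, choose $s_n(a)$ such that $\bar H(s_n(a))=a/n$, with $s_n(1)=t_n$. For a $p$-selection $\omega$, let
$$N_1=\sum_{i=1}^n\omega_i1\{T_i>s_n(a)\},\qquad N_2=\sum_{i=1}^n1\{Y_i>s_n(a)\}.$$
Both variables are binomial, with means $\mu=ap/\bar G(s_n(a))$ and $a$. Success implies $N_1\le N_2$. We may assume that $p>p_n^*$ and take $a=(p_n^*/p)^{1/2}<1$. Then $\bar G(s_n(a))\le p_n^*$, so that $\mu\ge1/a$. Hence
$$\Pr(N_1\le N_2)\le\Pr(N_1=0)+\Pr(N_2\ge1)\le e^{-1/a}+a\le2a.$$

\medskip\noindent\emph{(iii)} For fixed $a>0$, we have $s_n(a)\to\tau_Y$, and the assumption gives
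\begin{equation}\label{few}n\Pr(\delta=0,\,Y>s_n(a))=a\Pr(\delta=0\mid Y>s_n(a))\to0.\end{equation}
The left-hand side equals $n\int_{s_n(a)}^{\tau_Y}\bar H\,d\Lambda$. For $0<a'<a$, this is at least $a'[\Lambda(s_n(a'))-\Lambda(s_n(a))]$. It follows that
\begin{equation}\label{slow}\bar G(s_n(a))/p_n^*\to1\quad\text{for every }a>0.\end{equation}

Fix $k\ge1$. The variable $n\bar H(Y_{(n-k)})$ converges to a Gamma distribution. The limiting probability of $s_n(a)<Y_{(n-k)}<s_n(1/a)$ is therefore close to one for large $a$. By \eqref{slow}, $\bar G(Y_{(n-k)})/p_n^*\to1$ in probability. By \eqref{few}, with probability tending to one, the $k$ largest observations are uncensored, in which case $B_n=B_{n-k}$. Now \eqref{max2} gives, for $0<x\le1$,
$$\limsup_{n\to\infty}\Pr\big(|\log(B_n/p_n^*)|>2x\big)\le2e^{-kx^2/6}.$$
Letting $k\to\infty$ proves that $B_n/p_n^*\to1$ in probability.

Finally, let $\liminf p/p_n^*>1+\eta$ with $\eta>0$, and fix $a$. By \eqref{slow}, $\mu\ge(1+\eta)a$ for large $n$. Since $\Var(N_1-N_2)\le4\mu$, Chebyshev's inequality yields
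$$\Pr(N_1\le N_2)\le\frac{4\mu}{(\mu-a)^2}\le\frac{4(1+\eta)}{\eta^2a}.$$
We conclude by letting $a\to\infty$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{coverage}}
Let $g_i^*(b)$, $Q^*(b)$ and $\mathrm{pv}^*(b)$ be defined with $T_i$ in place of $Y_i$ in \eqref{score}. Since $X_i^\top b\le\kappa(b)$, the quantity $\min(t-X_i^\top b,\widetilde C_i-\kappa(b))$ depends on $t$ only through $\min(t,\widetilde C_i)$. By \eqref{computable},
\begin{equation}\label{same}\mathrm{pv}(b)=\mathrm{pv}^*(b)\quad\text{for all }b\text{ on }\Fs.\end{equation}
Condition on the pilot sample, which fixes $S$. By Theorem \ref{main} and Assumption \ref{inst}, the $Z_i$ of the main sample are i.i.d.\ and independent of $(U_i,\widetilde C_i)_i$. The score $g_i^*(\beta_0)$ is a function of $(U_i,\widetilde C_i)$. Given the scores and the unordered values of the $Z_i$, all arrangements of these values are therefore equally likely, so that $\mathrm{pv}^*(\beta_0)$ is uniform on $(0,1)$. By \eqref{same},
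$$\{\beta_0\notin\mathcal C\}=\{\mathrm{pv}^*(\beta_0)\le\alpha\}\cap\Fs,$$
which proves \eqref{cov}.

Let $\tau_1$ be the $(k+1)$th largest value of $Y$ in the main sample. If $\widehat\tau>\tau_1$, at least $k+1$ of the $2k+1$ largest values of the pooled sample belong to the pilot sample. Hence
$$\Pr(\widehat\tau>\tau_1)\le\binom{2k+1}{k+1}(n_0/n)^{k+1}\le(4n_0/n)^{k+1}.$$
Apply \eqref{max2} with $x=\epsilon/2$ to each sample. Outside an event of probability at most $2e^{-k\epsilon^2/24}$, we have $\widehat\Lambda\ge\Lambda-\epsilon/2$ on $(-\infty,\widehat\tau]$, and $-\log\xi_i\le\Lambda(Y_i)+\epsilon/2$ for every censored observation of the main sample with $Y_i\le\tau_1$. Suppose that these inequalities hold and that $\widehat\tau\le\tau_1$. A censored observation with $Y_i<\widehat\tau$ then has $-\log\xi_i\le\widehat\Lambda(Y_i)+\epsilon=-\log S(Y_i)$. One with $Y_i\ge\widehat\tau$ has $S(Y_i)=0$. Thus $\Fs$ occurs, which proves \eqref{fail}. \hfill$\Box$

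\subsection*{Proof of Theorem \ref{power}}
Let $b_n=\beta_0+h/\sqrt n$. By \eqref{fail} and \eqref{same}, it suffices to study $\Pr(\mathrm{pv}^*(b_n)\le\alpha)$.

Write $S_n$ for \eqref{pilot}, and let $S_\infty(t)=\bar G(t)1\{t<\tau_T\}$ be the survival function of $\min(C,\tau_T)$. For $t\ge\tau_Y$, both functions vanish. For $t<\tau_Y$, we have $\Pr(\widehat\tau>t)\to1$ because $k/n_0\to0$, and \eqref{max2} gives $S_n(t)\to S_\infty(t)$ in probability. Every subsequence thus has a further subsequence along which, almost surely, $S_n\to S_\infty$ at all rational points. The pilot sample is independent of the main sample and enters only through $S_n$. By bounded convergence, it is enough to treat a deterministic sequence $S_n$ which converges in this way. The infeasible test has the distribution obtained for $S_n=S_\infty$ and $n_1=n$, so that the argument below covers it too.

By Theorem \ref{main}, the pairs $(Z_i,g_i^*(b_n))$ are i.i.d.\ copies of $(Z,W_n)$, where
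$$W_n=g(U-X^\top h/\sqrt n,D_n),\qquad D_n=\inf\{t:S_n(t)\le\xi\}-\kappa(b_n),$$
and $\xi$ is uniform and independent of $(U,X,Z)$. Quantile functions converge outside a countable set and $\kappa$ is continuous. Hence $D_n$ converges almost surely to a variable which is distributed as $D$ and independent of $(U,X,Z)$. We also denote it by $D$. Then $W_n\to g(U,D)$ almost surely and boundedly. Since $\Pr(U=D)=0$, we also have
$$\sqrt n\,\big(W_n-g(U,D_n)\big)\to-X^\top h\,\phi'(U)1\{U<D\}$$
almost surely. The left-hand side is bounded because $X$ and $\phi'$ are. As $Z$ is independent of $(U,D_n)$, dominated convergence yields
\begin{align*}
\sqrt n\,\E[(Z-\E[Z])W_n]&\to-Jh,\\
\Var\big((Z-\E[Z])(W_n-\E[W_n])\big)&\to\Var(Z)\Var(g(U,D)).
\end{align*}
The Lindeberg condition holds because $W_n$ is bounded and $\E\|Z\|^2<\infty$. With $\bar Z$ the mean in the main sample, we obtain
$$\frac1{\sqrt{n_1}}\sum_i(Z_i-\bar Z)g_i^*(b_n)\xrightarrow{d}\mathcal N\big(-Jh,\ \Var(Z)\Var(g(U,D))\big).$$
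The sample variances of the $Z_i$ and of the scores are consistent. Therefore $Q^*(b_n)\xrightarrow{d}\chi^2_L(\lambda)$.

It remains to treat the permutation distribution. We use the following result of \citet{Hoeffding}. For centered arrays $(a_i)_{i\le m}$ and $(e_i)_{i\le m}$ and a uniform permutation $\sigma$, the sum $\sum_ia_{\sigma(i)}e_i$, divided by $(\sum_ia_i^2\sum_ie_i^2/(m-1))^{1/2}$, is asymptotically standard normal if
$$m\,\frac{\max_ia_i^2}{\sum_ia_i^2}\,\frac{\max_ie_i^2}{\sum_ie_i^2}\to0.$$
Take $a_i=v^\top(Z_i-\bar Z)$ with $v\ne0$, and let $e_i$ be the centered scores. The scores are bounded, the sample variances have positive definite limits, and $\max_i\|Z_i\|^2/n_1\to0$ in probability. Along subsequences on which these limits hold almost surely, the condition is met for all $v$. By the Cram\'er-Wold device, the permutation distribution of $Q^*(b_n)$ converges to $\chi^2_L(0)$ in probability. The limiting distribution function $\Psi$ is continuous, so that the convergence is uniform and $\mathrm{pv}^*(b_n)=1-\Psi(Q^*(b_n))+o_P(1)$. The result follows. \hfill$\Box$

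\end{document}
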